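# How many descents does the discrete global descent method need on a convex problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete global descent method of Ng, Li and Zhang descends an auxiliary function from a list of initial points, and accepts the current local minimizer as global when every descent fails. We determine how many descents make this conclusion correct. The objective is convex, the feasible set is the box $\{0,\dots,N\}^n$, and the parameters lie in the range required by the theory of the method. The descents are independent: each may be steered by the values it has seen, but not by those seen by the others. For $n=2$, two descents suffice, and the published method is exact. For fixed $n\ge3$, the least number is $\Theta(N^{n-2})$, against $\Theta(N^{n-1})$ for arbitrary objectives. A new step rule attains this order, whereas the published rule needs $\Omega(N^{n-1})$ initial points. For $N=1$, the least number is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}/n$. The last result rests on a construction of dominating sets of the hypercube with asymptotically minimum width.

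**Keywords** Discrete global descent method · Filled function · Convex integer programming · Worst-case analysis · Covering code

## 1 Introduction

This paper concerns the nonlinear integer program

$$(P)\qquad \min\{f(x):x\in\mathbb X\}$$

under two assumptions.

**Assumption 1** $\mathbb X=\{0,1,\dots,N\}^n$, where $n\ge2$ and $N\ge1$.

**Assumption 2** $f$ is a real convex function on $[0,N]^n$, and it is evaluated only on $\mathbb X$.

A point is a local minimizer if no feasible unit step along an axis decreases $f$. Convexity does not make such a point global. Ng, Li and Zhang [9] motivate their method with the following instance.

**Example 1** ([9, Example 1]) Let $n=2$, $N=7$ and $f(x)=(x-\bar x)^TQ(x-\bar x)$, where

$$\bar x=\begin{bmatrix}3.1\\2.5\end{bmatrix},\qquad Q=\begin{bmatrix}42.67&-49.41\\-49.41&57.38\end{bmatrix}.$$

This strictly convex function has seven local minimizers on $\mathbb X$.

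To leave a local minimizer $x^*$, their method generates a list of initial points, by default the $2n$ neighbors of $x^*$. It descends an auxiliary function from each of them. If no descent finds a better point, $x^*$ is accepted as a global minimizer. We ask whether this is correct for convex problems such as Example 1, and how long the list must be to make it correct.

Auxiliary functions of this kind go back to the filled function of Ge [3]. They were carried over to integer variables by Zhu [13] and by Ng et al. [10]; see the review [12] and the later work [1]. That literature locates the local minimizers of the auxiliary function and supports the stopping rule by experiments. We know of no sharp bound there on the number of descents.

Exact methods for $(P)$ follow other lines. Testing every primitive direction at $x^*$ certifies optimality, as noted by Larson et al. [6], but there are of order $N^n$ such directions. Fully adaptive algorithms derived from Lenstra's [7] are much faster. For instance, Veselov et al. [11] minimize over the integer points of a ball of radius $R$ with $2^{O(n^2\log n)}\log R$ comparisons. Our subject is the power of independent descents, and we do not claim to compete with those algorithms.

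Let $m(n,N)$ be the least number of independent descents that justifies the stopping rule, when the initial points and the step rules are chosen as well as possible (Definition 3). We prove the following, with the parameters of the auxiliary function restricted as in [9] (Assumption 3).

1. In the plane, $m(2,N)\le2$, and the algorithm of [9] with its default initial points solves $(P)$ exactly.
2. For all $n\ge3$ and $N\ge1$,
$$n^{-4}(N+1)^{n-2}\le m(n,N)\le n^3\,34^n\,(N+1)^{n-2}.$$
Without convexity the order in $N$ is $N^{n-1}$. Thus convexity saves exactly one dimension.
3. For fixed $n\ge3$, the step rule of [9] loses this saving. It needs $\Omega(N^{n-1})$ initial points, wherever they are placed.
4. As $n\to\infty$, $m(n,1)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}/n$.

The last statement has a combinatorial meaning. Kabatyanskii and Panchenko [5] showed that the hypercube has dominating sets of asymptotically the size given by counting, and Griggs [4] showed that such sets can be taken connected. We show that the counting bound is also attained when a dominating set is measured by the number of chains needed to cover it.

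Section 2 fixes the model. Section 3 treats the plane and proves the lower bounds for $n\ge3$. Section 4 gives a scheme of optimal order, Section 5 treats zero–one problems, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Descents

Write $\mathbb D=\{\pm e_1,\dots,\pm e_n\}$ and $\mathcal N(x)=\{x\}\cup(x+\mathbb D)$. Inequalities between vectors are componentwise. Fix a local minimizer $x^*$, and call $p\in\mathbb X$ *better* if $f(p)<f(x^*)$. The discrete global descent function of [9] is

$$G(x)=A_\mu(f(x)-f(x^*))-\rho\|x-x^*\|,$$

where $\|\cdot\|$ is the Euclidean norm. We need only that $0\le A_\mu(t)\le\mu t$ for $t\ge0$. Let $K$ be the diameter of $\mathbb X$, and let $L$ be a Lipschitz constant of $f$ on $\mathbb X$. The next condition is the hypothesis of [9, Theorem 6].

**Assumption 3** All parameter values in use satisfy $\rho>0$ and $0<\mu<\min\{1,\rho/(2K^2L)\}$.

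**Definition 1** A direction $d\in\mathbb D$ is OUTWARD at $x$ if $x+d\in\mathbb X$ and $\|x+d-x^*\|>\|x-x^*\|$.

By Lemma 1 below, as long as no better point is adjacent, the descent directions of $G$ are exactly the outward directions. Steps 3–7 of [9, Algorithm 2] therefore have the following form.

**Definition 2** A DESCENT starts at a point of $\mathbb X\setminus\{x^*\}$. At each iterate $x$ it SEES the points of $\mathcal N(x)\cap\mathbb X$ and their objective values. If one of them is better, it stops and SUCCEEDS. Otherwise it takes a unit step in an outward direction or gives up.

### 2.2 Schemes

**Definition 3** A DESCENT RULE consists of an initial point and a procedure that selects each step from $f(x^*)$ and the values seen so far in that descent. A SCHEME at $x^*$ is a finite list of descent rules. It is EXACT if one of its descents succeeds for every convex $f$ that has $x^*$ as a local but not a global minimizer. The number $m(n,N)$ is the maximum, over $x^*\in\mathbb X$, of the least size of an exact scheme at $x^*$.

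As in [9], the list is fixed before the descents are run. This restriction matters, because descents of length zero with adaptively chosen initial points could simulate any algorithm.

We call Step 7 of [9, Algorithm 2] the *standard rule*. By Lemma 1, it gives up only when there is no outward direction, and otherwise acts as follows.

- **(S1)** If some outward direction decreases $f$, take one that minimizes $f(x+d)+G(x+d)$ among all such directions.
- **(S2)** Otherwise minimize $G(x+d)$. This selects an outward direction $\pm e_i$ for which $|x_i-x_i^*|$ is largest.

### 2.3 Preliminary results

**Lemma 1** ([9, Lemmas 3 and 5]) *If $x,y\in\mathbb X$ are not better and $\|x-x^*\|<\|y-x^*\|$, then $G(y)<G(x)$.*

*Proof* The squared distances are integers, so the distances differ by more than $1/(2K)$. At every point that is not better,

$$0\le A_\mu(f(x)-f(x^*))\le\mu LK<\rho/(2K).\tag{1}$$

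The claim follows. □

The next lemma is immediate from convexity on a line.

**Lemma 2** *Let $x\in\mathbb X$, $d\in\mathbb D$ and $y=x+td\in[0,N]^n$, with $t>0$ real.*

(a) *If $f(y)\le f(x)$ and $x-d\in\mathbb X$, then $f(x-d)\ge f(x)$.*

(b) *If $f(y)<f(x)$ and $t\ge1$, then $f(x+d)<f(x)$.*

**Lemma 3** *Fix $n$. If exactness is required for all functions on $\mathbb X$, convex or not, then the least size of an exact scheme is $\Theta(N^{n-1})$.*

*Proof* Two descents scan any line parallel to $e_1$, so $2(N+1)^{n-1}$ descents suffice. Conversely, let $f(x^*)=0$, let $f(p)=-1$ at one point $p\notin\mathcal N(x^*)$, and let $f=1$ elsewhere. Until it sees $p$, a descent follows a path that does not depend on $p$. This path has at most $nN+1$ points, so it sees $O(N)$ of the $\Theta(N^n)$ possible points $p$. □

## 3 Exactness in the plane and lower bounds in higher dimensions

### 3.1 The standard rule is exact in the plane

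**Theorem 4** *Let $n=2$, let Assumptions 1–3 hold, and let $x^*$ be a local but not a global minimizer. Then the standard rule succeeds from one of the initial points $x^*\pm e_1$, however ties are broken.*

*Proof* Let $p$ be better. Translate and reflect so that $x^*=0$ and $p\ge0$. By Lemma 2(b) and local minimality, $p$ is not on an axis. Start at $e_1$. We show that the iterates stay in the rectangle $R=\{x:e_1\le x\le p\}$.

Let $x\in R$ be an iterate that sees no better point. Then $x\ne p$, and $f\le f(0)\le f(x)$ on the segment $[0,p]$. The only possible outward directions are $e_1$, $e_2$ and, if $x_2=0$, also $-e_2$. If $x_2=0$, the segment passes directly above $x$, so $-e_2$ does not decrease $f$, by Lemma 2(a).

Case (i): $x_1=p_1$. By Lemma 2(b), $e_2$ decreases $f$. The segment meets the horizontal line through $x$ to the left of $x$, so $e_1$ does not decrease $f$. Hence (S1) selects $e_2$.

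Case (ii): $x_2=p_2$. In the same way, (S1) selects $e_1$.

Case (iii): $x_1<p_1$ and $x_2<p_2$. Both $e_1$ and $e_2$ are outward and lead to points of $R$. The direction $-e_2$ is not selected by (S1). Nor is it selected by (S2), since it is outward only when $x_2=0<x_1$.

Thus the descent never gives up and never leaves $R$. Each step increases $x_1+x_2$, so it succeeds. □

**Corollary 5** *Let $n=2$. Under Assumptions 1–3, Algorithm 2 of* [9] *with the feasible neighbors of $x^*$ as initial points terminates at a global minimizer. Moreover, $m(2,N)\le2$.*

*Proof* Each success lowers the current value, and by Theorem 4 all descents fail only at a global minimizer. The proof of Theorem 4 allows any choice among the decreasing directions in (S1), so it also gives two descent rules that do not depend on $\mu$ and $\rho$. □

### 3.2 Every exact scheme has size at least of order $N^{n-2}$

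For $n\ge3$, a plane through $x^*$ can meet $\mathbb X$ in a large set that every descent crosses almost at once.

**Theorem 6** *For $n\ge3$ and $N\ge1$, we have $m(n,N)\ge n^{-4}(N+1)^{n-2}$.*

*Proof* Take $x^*=0$, so that all outward steps are increasing. For each choice of $x_2,\dots,x_{n-1}\in\{0,\dots,N\}$, there is an $x_1\in\{1,\dots,N\}$ with $x_1+\dots+x_{n-1}\equiv1\pmod N$. These sums take at most $n-1$ values. Hence there is an $s\ge1$, coprime to $N$, for which

$$Y=\{x\in\mathbb X:\ x_1+\dots+x_{n-1}=s,\ x_n=N\}$$

has at least $(N+1)^{n-2}/n$ points. Put $\ell(x)=N(x_1+\dots+x_{n-1})-sx_n$. By coprimality, the zeros of $\ell$ in $\mathbb X$ are $0$ and the points of $Y$. For $p\in Y$, define the convex function

$$f_p(x)=\max\Big\{(nN+1)|\ell(x)|-1,\ \ \Big\|x-\frac{x_n}{N}p\Big\|_1-\frac{x_n}{N}\Big\}.$$

The second entry is at most $nN$ on $\mathbb X$. So on $\mathbb X\setminus(Y\cup\{0\})$, the function $f_p$ equals the first entry, which is positive and independent of $p$. Also $f_p(0)=0$, and $f_p(x)=\|x-p\|_1-1$ on $Y$. Thus $p$ is the only better point. Since $\|p\|_1\ge2$, the origin is a local minimizer.

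Fix a descent rule. Its path is the same for all $p$ until it first sees a point of $Y$. If this never happens, it fails for all $p$. Otherwise it happens at an iterate $v$ that does not depend on $p$.

All points of $Y$ have $\ell_1$-norm $r=s+N$, so they can be seen only from points of norm $r-1$, $r$ or $r+1$. Each step raises the norm by one. According as $\|v\|_1$ is $r-1$, $r$ or $r+1$, every point of $Y$ seen at $v$ or later has the form

$$v+e_i+e_j-e_k,\qquad v+e_i-e_k\qquad\text{or}\qquad v-e_k.$$

So the rule succeeds for at most $n^3$ of the functions $f_p$. An exact scheme therefore has at least $|Y|/n^3$ rules. □

The proof shows that $m$ descents succeed with probability at most $mn^4(N+1)^{2-n}$ when $p$ is uniform on $Y$. Hence randomization does not change the order. The bound also applies to any fixed $\rho>0$ and $0<\mu<1$, because Assumption 3 holds after the functions $f_p$ are scaled down.

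### 3.3 The standard rule needs at least of order $N^{n-1}$ initial points

**Theorem 7** *For each $n\ge3$ there is a $c_n>0$ with the following property. Let $N$ be sufficiently large, let $\rho_0>0$, and let $I\subset\mathbb X\setminus\{0\}$ have fewer than $c_nN^{n-1}$ points. Then there is a convex piecewise linear $f$ for which $x^*=0$ is a local but not a global minimizer, and the standard rule fails from every point of $I$. This holds for all $\rho\le\rho_0$ and $\mu$ satisfying Assumption 3, however ties are broken.*

*Proof* Consider the vectors $q\in\mathbb Z^{n-1}$ with greatest common divisor $1$ such that

$$N/2<q_1<N,\qquad q_1/4\le q_j\le q_1/2\quad(2\le j\le n-1).$$

Primitive vectors have density $1/\zeta(n-1)$, so there are $\Omega(N^{n-1})$ such $q$. For each of them, put $p=(q,0)$ and $M=2N+4$, and define

$$\gamma(x)=\max_{2\le j\le n-1}|q_1x_j-q_jx_1|,\qquad \Delta(x)=\gamma(x)-2q_1x_n,$$

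$$g(x)=\max\{M\Delta(x)-1,\ (N+1)x_n-x_1\},\qquad f=2\rho_0\,g.$$

On $\mathbb X$, the function $\gamma$ is integer-valued, and it vanishes only when $(x_1,\dots,x_{n-1})$ is $0$ or $q$. A unit step changes it by at most $q_1$. We have $g(0)=0$, $g(p)=-1$, and $g\ge1$ elsewhere on $\mathbb X$. So $0$ is a local minimizer and $p$ is the only better point.

Distinct values of $f$ on $\mathbb X$ differ by at least $2\rho$. At an iterate that sees no better point, (1) shows that the values of $G$ at two outward neighbors differ by less than $2\rho$. Hence (S1) selects an outward neighbor with the least value of $g$. The second entry of $g$ is less than $M-1$ when $x_n\le2$. So for $x,y\in\mathbb X$ with $x_n,y_n\le2$,

$$\Delta(y)\ge1\ \text{ and }\ \Delta(x)<\Delta(y)\quad\Longrightarrow\quad g(x)<g(y).\tag{2}$$

Put $y^{(t)}=p+e_n-te_1$ and $\bar q=\max_{j\ge2}q_j$. Then $\gamma(y^{(t)})=t\bar q$. We establish three facts.

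(a) *At a point $x\ne0$ with $x_n=0$ and $x\notin\mathcal N(p)$, the rule selects $e_n$.* At $x$, and at each feasible $x+e_j$ with $j<n$, the value of $\Delta$ is at least $\max\{1,\gamma(x)-q_1\}$. On the other hand, $\Delta(x+e_n)=\gamma(x)-2q_1$. Apply (2).

(b) *At $y^{(10)}$ the rule does not select $e_1$.* We have $\Delta(y^{(9)})=9\bar q-2q_1\ge q_1/4\ge1$ and

$$\Delta(y^{(10)}+e_n)=10\bar q-4q_1<\Delta(y^{(9)})<\Delta(y^{(10)}).$$

By (2), $e_n$ decreases $g$ and gives a smaller value than $e_1$.

(c) *At $x=y^{(t)}-e_j$, with $0\le t\le9$ and $2\le j\le n-1$, the rule does not select $e_j$.* Here $q_1x_l-q_lx_1$ equals $tq_l$ for $2\le l\le n-1$, $l\ne j$, and equals $tq_j-q_1$ for $l=j$. Thus $\gamma(x)\le\max\{q_1,\gamma(y^{(t)})\}$. So the first entry of $g(x)$ is either negative or at most that of $g(y^{(t)})$. The second entries are equal and positive. Hence $g(x)\le g(y^{(t)})$, and (S1) does not select $e_j$. For large $N$ we have $x_j<x_1<N$, so (S2) does not select it either.

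Now take a successful descent that starts outside $\mathcal N(p)$. By (a), it takes no step within the face $x_n=0$, so it enters $\mathcal N(p)$ at $y^{(0)}$. By (c), the predecessor of $y^{(t)}$ on the path, for $t\le9$, can only be $y^{(t+1)}$ or $y^{(t)}-e_n$. By (b), $y^{(10)}$ does not precede $y^{(9)}$. By (a), $y^{(t)}-e_n$ has no predecessor.

Every successful initial point therefore lies in

$$\mathcal N(p)\cup\{y^{(t)},\ y^{(t)}-e_n:\ 0\le t\le9\}.$$

This is the translate by $p$ of a fixed set with at most $2n+21$ elements. So each point of $I$ succeeds for at most $2n+21$ vectors $q$, and the theorem follows. □

### 3.4 An illustration

In Example 1, take $x^*=(0,0)$, whose value rounds to $3$. Using [9, Table 1], the standard rule started at $(1,0)$ visits

$$(1,0),\ (1,1),\ (2,1)\text{ or }(1,2),\ (2,2),\ (3,2),\ (4,2),\ (4,3),\ (5,3).$$

It then sees $(5,4)$, whose value rounds to $2$. Rule (S2) carries the path out of the local minimizers $(1,1)$, $(3,2)$ and $(4,3)$, and rule (S1) returns it to the valley each time.

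## 4 A scheme of optimal order

If $p$ is better, then $f<f(x^*)$ at every point of the segment $[x^*,p]$ other than $x^*$. Locating one point well inside this segment, up to a bounded error, determines the whole segment up to a bounded error. The next lemma shows that a line search along a suitable axis does this, however badly $f$ is conditioned. Its proof finds an integer point in a shrunken copy of a sublevel set, a device familiar from Lenstra-type algorithms [7, 11].

**Lemma 8** *Let $B\subset\mathbb R^d$ be a box with integer vertices, and let $\phi:B\to\mathbb R$ be convex. Suppose that $y\in B$ satisfies $\phi(y)<\phi(w)$ for all $w\in B\cap\mathbb Z^d$. Then there are $w\in B\cap\mathbb Z^d$ with $\|w-y\|_\infty\le2$ and an index $i$ such that every minimizer of $\phi$ on $B\cap(w+\mathbb Ze_i)$ is at distance less than $2d$ from $w$.*

*Proof* Let $w$ minimize $\phi$ among the integer points of $B$ within $\ell_\infty$-distance $2$ of $y$. Suppose that no index has the stated property. Then for every $i$ there is a $t_i$ with $|t_i|\ge2d$, $w+t_ie_i\in B$ and $\phi(w+t_ie_i)\le\phi(w)$.

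The simplex with vertices $w$ and $w+t_ie_i$, $1\le i\le d$, contains a closed axis-parallel cube $C$ of side $2$ with a vertex at $w$. By convexity, $\phi\le\phi(w)$ on $C$. The set $(y+C)/2\subset B$ is a closed unit cube, so it contains an integer point $z$. Then

$$\phi(z)\le\tfrac12(\phi(y)+\phi(w))<\phi(w),\qquad \|z-y\|_\infty\le\tfrac12(2+2)=2.$$

This contradicts the choice of $w$. □

The scheme is applied in each of the $2^n$ closed orthants at $x^*$. After translation and reflection, $x^*=0$ and the feasible points of the orthant form a box $\mathbb X^+=\prod_j\{0,\dots,b_j\}$ with $b_j\le N$. Every increasing unit step in $\mathbb X^+$ is outward.

**Algorithm 1** *(Line search and ray scheme, in one orthant)*

1. (Scans.) For each $j$ and each $c\in\{0,\dots,4n-1\}$, cover the slice $\{x\in\mathbb X^+:x_j=c\}$ by lines parallel to one of the other axes. Use one descent to traverse each line, omitting the origin.

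2. (Line search and ray.) Use one descent for each choice of the following data:
   - distinct indices $k$ and $i$, and a power of two $h\ge1$ with $2h\le b_k$;
   - an integer point $a$ with $a_k=h$, $a_i=0$ and $0\le a_j\le\min\{h,b_j\}$ for $j\ne i,k$;
   - an integer vector $u$ with $u_k=0$, $|u_i|\le8n$ and $|u_j|\le8$ for $j\ne i,k$.

   The descent has two phases.

   (i) Start at $a$. Step along $e_i$ while $x_i<\min\{h,b_i\}$ and $f(x+e_i)<f(x)$. Let $z$ be the point reached.

   (ii) Put $z^{(t)}=\lfloor(t/h)z\rfloor+u$ for $t=2h,\dots,4h-1$, rounding componentwise. By increasing unit steps, visit in order those $z^{(t)}$ that lie in $\mathbb X^+$ and satisfy $z^{(t)}\ge z$.

Phase (ii) is well defined because $z\ge0$, so $z^{(t)}$ is nondecreasing in $t$. The scans deal with better points close to a coordinate hyperplane, which a line search might overshoot. By Lemma 1, all these paths descend the original function $G$. Only the choice among its descent directions has changed.

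**Theorem 9** *Let $n\ge3$ and $N\ge1$. For every $x^*$, Algorithm 1 applied in all orthants is an exact scheme of size at most $n^3\,34^n(N+1)^{n-2}$.*

*Proof* Put $x^*=0$. Choose a better point $p$ for which $H=\|p\|_\infty$ is least, and work in an orthant containing $p$. If some $p_j<4n$, a scan succeeds. So assume that all $p_j\ge4n$.

Choose $k$ with $p_k=H$, and let $h$ be the power of two with $2h\le H<4h$. The point $y=(h/H)p$ lies in the $(n-1)$-dimensional box

$$B=\{x:\ x_k=h,\ 0\le x_j\le\min\{h,b_j\}\text{ for }j\ne k\}.$$

By convexity, $f(y)<f(0)$. No integer point of $B$ is better, since $h<H$. So Lemma 8 applies to $f$ on $B$, and gives a point $w$ and an index $i\ne k$.

Take $a_j=w_j$ for $j\ne i,k$. Unless it has already succeeded, phase (i) ends at a minimizer $z$ of $f$ on $B\cap(w+\mathbb Ze_i)$, by convexity. This point does not depend on $u$, and

$$z_k=y_k,\qquad |z_i-y_i|<2n,\qquad |z_j-y_j|\le2\quad(j\ne i,k).\tag{3}$$

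Since $y\le p/2$ and all $p_j\ge4n$, it follows that $z\le p$. Now put

$$u=p-\lfloor(H/h)z\rfloor=\lceil(H/h)(y-z)\rceil.$$

As $H/h<4$, (3) shows that $u$ is one of the vectors allowed in Step 2. For this $u$ we have $z^{(H)}=p\ge z$, so the descent succeeds.

It remains to count. Each orthant has at most $4n^2(N+1)^{n-2}$ scans. In Step 2 there are fewer than $n^2$ pairs $(k,i)$ and at most $17^{n-1}n$ vectors $u$. The numbers $2h$ are distinct powers of two not exceeding $N$, and $n\ge3$. So the number of pairs $(h,a)$ is at most

$$\sum_h(h+1)^{n-2}\le\sum_h(2h)^{n-2}\le2N^{n-2}.$$

Each orthant therefore uses at most $n^3\,17^n(N+1)^{n-2}$ descents. □

Theorems 6 and 9 give $m(n,N)=\Theta(N^{n-2})$ for every fixed $n\ge3$.

## 5 Zero–one problems

For $N=1$ we determine the leading constant. Write $W_n=\binom{n}{\lfloor n/2\rfloor}$. A set $T\subset\{0,1\}^n$ is *dominating* if every point is within Hamming distance one of $T$. Its *width* is the largest size of an antichain in $T$. We use two published results.

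- (Dilworth [2]) A finite partially ordered set of width $w$ is the union of $w$ chains.
- (Kabatyanskii and Panchenko [5]; see also [4, Theorem 6.1]) As $n\to\infty$, the cube $\{0,1\}^n$ has a dominating set of size $(1+o(1))2^n/n$.

The obvious construction uses a small dominating set on $\alpha n$ coordinates and a chain decomposition on the rest. Its width is asymptotically at most $W_n/n$ times $1/(\alpha\sqrt{1-\alpha})$, a factor that is at least $3\sqrt3/2$. To reach the factor $1$, the dominating set must constrain almost all coordinates, while the chains must move in almost all of them.

We reconcile these demands with a control block that specifies which other block is free. Griggs [4] also uses spare coordinates to link copies of a dominating set, and our estimate of the width adapts Lubell's random chain argument [8].

**Lemma 10** *The least width $c(n)$ of a dominating subset of $\{0,1\}^n$ is at most $(1+o(1))W_n/n$.*

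*Proof* Fix an integer $b\ge2$. It suffices to show that

$$c(n)\le(1+o(1))\frac{(b+1)^2}{b(b-1)}\cdot\frac{W_n}{n}.\tag{4}$$

Passing from $T$ to $T\times\{0,1\}$ gives $c(n+1)\le2c(n)$, and $W_{n+1}\sim2W_n$. So we may assume that $n=(b+1)k$. All asymptotic estimates below are for $k\to\infty$ with $b$ fixed.

*Step 1: the dominating set.* Write $x=(x^0,x^1,\dots,x^b)$ with $x^i\in\{0,1\}^k$. The *profile* of $x$ is the vector $w=(w_0,\dots,w_b)$ of the Hamming weights of its blocks. For an integer $t$, let $j(t)\in\{1,\dots,b\}$ be congruent to $\lfloor t/5\rfloor$ modulo $b$. Let $\hat x$ be obtained from $x$ by deleting the blocks $0$ and $j(w_0)$.

Take a dominating set $C\subset\{0,1\}^{(b-1)k}$ of density

$$\delta=\frac{1+o(1)}{(b-1)k}.$$

For each $z\in\{0,1\}^k$, let $C_z$ be an independent, uniformly random translate of $C$ modulo $2$. Put

$$T=\{x:\hat x\in C_{x^0}\}.$$

This set is dominating, because changing a bit of $\hat x$ does not change $x^0$. Points with distinct blocks $x^0$ belong to $T$ independently, each with probability $\delta$.

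*Step 2: regularity.* Call $w$ *central* if $|w_i-k/2|\le k^{0.6}$ for all $i$. By Hoeffding's inequality, at most $2(b+1)e^{-2k^{0.2}}2^n=o(W_n/n)$ points have a profile that is not central. They may be ignored in proving (4).

With each $x$ of central profile, associate three sets, formed by altering only the block $x^0$:

- replace it by any block of the same weight;
- change five of its zeros to ones;
- change five of its ones to zeros.

Each set has $\Omega(k^5)$ points, so on average it contains $\Omega(k^4)$ points of $T$. By Chernoff's inequality, the proportion of its points in $T$ lies in $(1\pm1/k)\delta$, except with probability $e^{-\Omega(k^2)}$. There are at most $3\cdot2^n$ such sets. So for large $k$ we can fix the translates so that this estimate holds for all of them.

Let $T(w)$ be the set of points of $T$ with profile $w$, and put $\omega(w)=\prod_i\binom{k}{w_i}$. The sets of the first kind partition the points of each central profile. Hence, for central $w$,

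$$|T(w)|\le(1+1/k)\,\delta\,\omega(w),\qquad T(w)\ne\emptyset.\tag{5}$$

*Step 3: staircases.* Put $r=5b$, and index the unit vectors of $\mathbb Z^{b+1}$ by $0,\dots,b$. A *staircase* is a two-way infinite sequence in $\mathbb Z^{b+1}$ that alternates between a run of $r$ unit steps $w\mapsto w+e_{j(w_0)}$ and one jump $w\mapsto w+5e_0$.

Every $w$ lies on exactly $r+1$ staircases, one for each position in a run. Each jump advances $j(w_0)$ cyclically by one. So a staircase is periodic: moving forward by $b(r+1)$ terms adds $r\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Since a staircase $\sigma$ is increasing, its central terms are consecutive. Call them $w^1,\dots,w^\nu$, and note that $\nu=O(k^{0.6})$. Join $x\in T(w^t)$ to $x'\in T(w^{t+1})$ if $x\le x'$.

For a unit step, this bipartite graph has constant degree on each side, because membership in $T$ does not depend on the block $j(w_0)$. For a jump, Step 2 applies. In both cases there are $d^+,d^->0$ such that the degrees lie in $(1\pm1/k)d^+$ on the lower side and in $(1\pm1/k)d^-$ on the upper side. Put $\eta=(k-1)/(k+1)$. Counting edges gives

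$$\frac{d^-}{d^+|T(w^t)|}\ge\frac{\eta}{|T(w^{t+1})|}.$$

Form a random chain by choosing $X_1$ uniformly in $T(w^1)$, and then $X_{t+1}$ uniformly among the upper neighbors of $X_t$. By induction on $t$, every $x\in T(w^t)$ satisfies

$$\Pr[X_t=x]\ge\frac{\eta^{2(t-1)}}{|T(w^t)|}\ge\frac{1-o(1)}{|T(w^t)|}.$$

Let $A\subset T$ be an antichain of points with central profiles, and let $A_\sigma$ consist of its points with profile on $\sigma$. The random chain meets $A$ at most once. With (5), this gives

$$|A_\sigma|\le(1+o(1))\,\delta\max_t\omega(w^t).\tag{6}$$

*Step 4: summation.* Let $S$ be the set of $v\in\mathbb Z^{b+1}$ whose coordinate sum is one of $(b+1)r$ consecutive integers nearest to $n/2$. By periodicity, every staircase has exactly $b(r+1)$ terms in $S$.

Put $\bar w=(k/2)\mathbf 1$. Let $w$ be a central term of $\sigma$, and let $v\in\sigma\cap S$. The staircase stays within $O(1)$ of a line parallel to $\mathbf 1$. So $v-\bar w$ is within $O(1)$ of the orthogonal projection of $w-\bar w$ onto $\mathbf 1^\perp$. Therefore

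$$\|v-\bar w\|^2\le\|w-\bar w\|^2+O(k^{0.6}).$$

The de Moivre–Laplace theorem gives, uniformly for $\|v-\bar w\|=O(k^{0.6})$,

$$\omega(v)=(1+o(1))\,2^n\Big(\frac{2}{\pi k}\Big)^{(b+1)/2}e^{-2\|v-\bar w\|^2/k},$$

and likewise for $w$. Hence $\omega(w)\le(1+o(1))\omega(v)$. Averaging over $v$ in (6), we obtain

$$|A_\sigma|\le(1+o(1))\frac{\delta}{b(r+1)}\sum_{v\in\sigma\cap S}\omega(v).$$

Sum over the staircases that have a central term. Set $\omega=0$ outside $\{0,\dots,k\}^{b+1}$. Since each profile lies on $r+1$ staircases,

$$(r+1)|A|\le(1+o(1))\frac{\delta}{b}\sum_{v\in S}\omega(v)\le(1+o(1))\frac{\delta}{b}(b+1)\,r\,W_n.$$

As $\delta=(1+o(1))(b+1)/((b-1)n)$, this proves (4). □

**Theorem 11** *As $n\to\infty$,*

$$m(n,1)=(1+o(1))\frac1n\binom{n}{\lfloor n/2\rfloor}.$$

*Proof* By symmetry, take $x^*=0$. By Lemma 10 and Dilworth's theorem, some dominating set is the union of $(1+o(1))W_n/n$ chains. Use one descent to traverse each chain, omitting the origin. Unless one of them succeeds first, these descents see every point outside $\mathcal N(0)$. So the scheme is exact.

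Conversely, every function on $\{0,1\}^n$ extends to a convex function on $[0,1]^n$, namely its lower convex envelope. We may therefore use the functions from the proof of Lemma 3, with $p$ of weight $h=\lfloor n/2\rfloor\ge2$. Until it sees $p$, a descent follows a fixed increasing path. This path has at most one point of each weight, so it sees at most

$$(n-h+1)+1+(h+1)=n+3$$

points of weight $h$. Hence $m(n,1)\ge W_n/(n+3)$. □

## 6 Concluding remarks

On a box, and in the parameter range of its own theory, the discrete global descent method is an exact algorithm for convex problems in two variables. In every fixed dimension $n\ge3$, exactness requires of order $N^{n-2}$ independent descents. That many suffice once the step rule is changed, and they do not suffice for the standard rule.

Three questions are left open. For the standard rule we have only the lower bound of order $N^{n-1}$, and we do not know whether that many initial points suffice. The bounds of Theorems 6 and 9 differ by a factor exponential in $n$, so the behavior of $m(n,N)$ when both arguments grow is not settled. Finally, our upper bounds use that $\mathbb X$ is a box, and they do not cover the general pathwise connected sets allowed in [9].
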